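# A Short Proof of Strong Implementation and Dynamic Stability of the Surrogate Optimization Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main properties of the surrogate optimization mechanism of Farhadi, Golestani, and Teneketzis for joint flow control and multipath routing. For differentiable, strictly concave, increasing valuations, one characterization of the Nash equilibria yields existence, strong implementation, budget balance at equilibrium, and individual rationality. For dynamic stability, we show that the best-estimate process of the mechanism is a minorize–maximize algorithm for the social welfare when the surrogate function is concave enough. One tangent inequality then replaces the original Jacobian and determinant estimates. If the agents follow the process, all messages converge to an equilibrium under weaker hypotheses than the original ones: with a suitable logarithmic surrogate, it suffices that the valuations be separable and obey one of the original curvature bounds. A suitable exponential surrogate covers twice continuously differentiable valuations that need not be separable. We also correct an auxiliary claim on uniqueness of the equilibrium.**

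***Index Terms*—Dynamic stability, mechanism design, minorize–maximize algorithms, network resource allocation, strategic agents.**

## I. Introduction

A network manager who wants to share link capacities efficiently needs to know how the users value them. Strategic users will not supply this information without incentives, so the manager must design a game whose equilibria are efficient. He must also give the users a way to find an equilibrium, since none of them knows the valuations of the others.

Farhadi, Golestani, and Teneketzis [1] addressed both tasks with their *dynamically stable surrogate optimization* (DSSO) mechanism. Their main result is that, for concave valuations, it has the following properties, the last one under additional assumptions on the network and the valuations.

- (P1) The induced game has a Nash equilibrium (NE).
- (P2) Every NE maximizes the social welfare.
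- (P3) The payments sum to zero at every NE.
- (P4) No agent is worse off at a NE than if she stayed out.
- (P5) A decentralized iteration, the *best-estimate* (BE) process, converges to a NE when all agents follow it.

The hardest part of [1] is (P5). There, the solution of the manager's optimization problem is differentiated with respect to the agents' reports, and the Jacobian is expressed through minors of a bordered matrix. These minors are bounded by means of an index of the network, and Banach's theorem is applied.

In this paper, we prove (P1)–(P5) for the same mechanism and the same process by a simpler route. Up to a constant, the function that the manager maximizes in each round lies below the true welfare and touches it at the previous allocation. The welfare therefore never decreases, and the allocations can accumulate only at the optimum.

### A. Review of Related Literature

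Mechanisms that optimize surrogate valuations were developed by Yang and Hajek [2] and by Johari and Tsitsiklis [3]. Healy and Mathevet [4] obtained stable mechanisms through contraction, and [1] follows that approach. Garjani, Shokri, and Kebriaei [5] recently gave a different mechanism for strongly concave valuations, whose learning algorithm converges under a nonexpansiveness assumption. We know of no proof of the result of [1] other than the original one.

The BE weight update is a variant of the user adaptation rule of Kelly, Maulloo, and Tan [6]. Discrete iterations of that rule were studied for nonstrategic users by La and Anantharam [7], who proved convergence for a single link, and by Akhil and Sundaresan [8]. The latter work is the closest to our stability argument. It treats general networks and uses the welfare as a Lyapunov function, but it relies on vanishing step sizes and differential inclusions, whereas the BE process takes full steps.

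The minorize–maximize principle and its convergence argument are standard [9], [10], and the principle has been used to learn equilibria of coordination games [11]. We also need a continuity property of centroids of polytopes, for which we claim no novelty. It was proved for cores of cooperative games in [12] and, in a closely related form, for parametric linear programs in [13]. We include a short direct proof.

### B. Contributions of the Paper

Our main contribution is to recognize the BE process as a minorize–maximize algorithm. This removes the differentiation of the allocation rule, the determinants, and the fixed-point theorem from the proof of (P5). It also removes Assumption 2 and inequality (26) of [1]. Our proof includes the convergence of the prices, a step that is needed for the limit to be a NE and is left out in [1].

Properties (P1)–(P4) follow from one lemma, which says that the equilibria are price-taking equilibria. Its deviation argument comes from [1, Lemma 3]. Efficiency is then the classical first welfare theorem argument, with no multipliers to construct. No result of [1] is assumed.

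One auxiliary statement of [1], the uniqueness claim of its Theorem 5, is false as printed. We give a counterexample and prove uniqueness under a slightly stronger interiority condition. This does not affect (P1)–(P5).

### C. Organization of the Paper

Sections II–IV recall the model, the design goals, and the mechanism. Section V treats the equilibria, Section VI treats dynamic stability, and Section VII concludes. The proofs are in the Appendix.

## II. Model

The network has $L$ links with capacities $c=(c_l)$, $c_l>0$. Each of finitely many agents $i$ owns a finite set $\mathcal R_i$ of routes. A route $r$ is a nonempty set of links, and routes of different agents are regarded as distinct. Let $A$ be the link–route incidence matrix and $A_i$ its columns indexed by $\mathcal R_i$. A rate vector is $x=(x_r)$, and $x_i$ is the part that belongs to agent $i$. Put

$$X=\{x\ge0: Ax\le c\},\qquad X_i=\{x_i\ge0: A_ix_i\le c\},\qquad \bar c_r=\min_{l\in r}c_l .$$

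Then $X\subseteq\prod_iX_i\subseteq[0,\bar c]$.

Let $S_l$ be the set of agents with a route through $l$. A link is *competitive* if $|S_l|\ge2$. We write $C$ for the set of competitive links and $C_i$ for those used by agent $i$.

Agent $i$ has utility $V_i(x_i)-t_i$, where $t_i$ is her payment and $V_i$ is known only to her. The following assumption, taken from [1], is in force throughout.

*Assumption 1:* Each $V_i$ is continuous, differentiable, strictly concave, and strictly increasing in every coordinate on the nonnegative orthant, and $V_i(0)=0$.

By concavity, $\partial_rV_i(x_i)\ge V_i(x_i+e_r)-V_i(x_i)>0$, where $e_r$ is the unit vector. The social welfare $W(x)=\sum_iV_i(x_i)$ has a unique maximizer $x^*$ over $X$. We use the first-order optimality condition in the following form.

**(F)** If two differentiable concave functions have the same gradient at $y\in X$, and $y$ maximizes one of them over $X$, then it maximizes the other.

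Indeed, each is maximized at $y$ exactly when the common gradient $g$ satisfies $g\cdot(x-y)\le0$ for all $x\in X$.

## III. Mechanism Design Problem

A mechanism maps each message profile $m=(m_i)$ to rates $y$ and payments $(t_i)$. A profile is a NE if no agent can gain by changing only her own message. Properties (P2), (P3), and (P4) require, respectively, that at every NE

$$y=x^*,\qquad \sum_it_i=0,\qquad V_i(y_i)-t_i\ge0\quad\text{for all } i.$$

For (P5), we require that from every initial profile the messages converge to a NE, and that the rates and payments converge to those of that NE. Two further features are considered in [1]: (S1) uniqueness of the NE when $x^*$ is interior, and (S2) feasibility of the rates at every profile.

## IV. Specification of the Mechanism

This section restates the DSSO mechanism of [1].

### A. Messages and Allocation

The manager announces a differentiable, strictly concave, increasing function $f$ on $[0,\infty)$ with $f'(0)<\infty$. Thus $f'$ is positive, continuous, and decreasing. Agent $i$ sends $m_i=(w_i,z_i,p_i)$. This consists of a weight $w_r>0$ and a maximum demand $z_r\in[0,\bar c_r]$ for each $r\in\mathcal R_i$, and a price $p_i^l\ge0$ for each $l\in C_i$. The allocation $y=y(w,z)$ is the unique solution of

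$$\max\Big\{\sum_rw_rf(x_r)\;:\;x\in X,\ x\le z\Big\}.\tag{OUT}$$

In particular $y\in X$, which is (S2).

Put $g_r=w_rf'(y_r)$. The constraints of (OUT) are linear, so by the Karush–Kuhn–Tucker theorem a feasible $y$ is optimal if and only if some $\lambda\in\mathbb R^L_+$ satisfies

$$\lambda\cdot(c-Ay)=0,\qquad g_r\le(A^T\lambda)_r\ \text{ if } y_r<z_r,\qquad g_r\ge(A^T\lambda)_r\ \text{ if } y_r>0.\tag{1}$$

Let $\Lambda(w,z)$ be the set of these multipliers. The last two conditions in (1) say that $(g-A^T\lambda)\cdot(x-y)\le0$ for all $x\in[0,z]$. Consequently,

$$\Lambda(w,z)=\{\lambda\ge0:\ \lambda\cdot(c-Ax)\le g\cdot(y-x)\ \text{ for every vertex } x \text{ of } [0,z]\}.\tag{2}$$

For the inclusion $\supseteq$, note that the inequality extends to the whole box, and that $x=y$ then gives the first condition in (1).

Taking $x=0$ gives $\lambda\cdot c\le g\cdot y$, so $\Lambda(w,z)$ is a nonempty bounded polytope. Let $\lambda(w,z)$ be its centroid with respect to Lebesgue measure on its affine hull.

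### B. Payments

Let $P^l_{-i}$ be the average of $p_j^l$ over $j\in S_l\setminus\{i\}$. Agent $i$ pays

$$t_i=\sum_{l\in C_i}P^l_{-i}\Big((A_iy_i)_l-\frac{c_l}{|S_l|}\Big)+\pi_i,\qquad \pi_i=\sum_{l\in C_i}\big(p_i^l-\lambda_l(w,z)\big)^2+\psi_i.\tag{3}$$

Here $\psi_i=1$ if $z_i\ne\bar c_i$ and agent $i$ could obtain the same $y_i$ by sending $\bar c_i$ with some positive weights, the other messages being fixed. Otherwise $\psi_i=0$. We call $\pi_i$ her *penalty*.

## V. Properties of the DSSO Mechanism

An agent has no influence on her prices $P^l_{-i}$, and she can obtain any rates in $X_i$ without a penalty. This determines all the equilibria.

*Lemma 1:* A profile $m=(w,z,p)$, with $y=y(w,z)$ and $\lambda=\lambda(w,z)$, is a NE if and only if, for every $i$, we have $\pi_i=0$ and $y_i$ maximizes

$$u_i(x_i)=V_i(x_i)-\sum_{l\in C_i}\lambda_l\Big((A_ix_i)_l-\frac{c_l}{|S_l|}\Big)\tag{4}$$

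over $X_i$. In that case, the utility of agent $i$ is $u_i(y_i)$.

Summing (4) over the agents gives (P2) and (P3), and evaluating it at zero gives (P4).

*Theorem 1 (Strong Implementation, Budget Balance, Individual Rationality):* At every NE, $y=x^*$, the payments sum to zero, and every agent has nonnegative utility.

The weights that give the surrogate objective the same gradient as $W$ at a point $y$ are

$$\omega_r(y)=\frac{\partial_rV_i(y_i)}{f'(y_r)}>0,\qquad r\in\mathcal R_i .$$

As in [1], let $m^*$ be the profile

$$w^*=\omega(x^*),\qquad z^*=\bar c,\qquad p_i^{*l}=\lambda_l(w^*,\bar c).$$

*Theorem 2 (Existence):* The profile $m^*$ is a NE.

We turn to the auxiliary feature (S1).

*Theorem 3 (Uniqueness):* If $x_i^*>0$ and $A_ix_i^*<c$ componentwise for every $i$, then $m^*$ is the only NE.

Theorem 5 of [1] assumes only that $0<x_r^*<\bar c_r$ for all $r$. That hypothesis implies ours unless some agent, using several of her routes, fills a link that no other agent uses. In this remaining case, uniqueness can fail.

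*Example 1:* Take three links of capacity 1 and $f(s)=\log(1+s)$. Agent 1 owns the routes $\{1,2\}$ and $\{1,3\}$, agent 2 owns $\{2\}$, and agent 3 owns $\{3\}$. Valuations are additive, with $3f$ on each route of agent 1 and $\frac32f$ on the other two routes.

At $x=(\frac12,\frac12,\frac12,\frac12)$ all links are full and $\nabla W=(2,2,1,1)=A^T(1,1,1)$, so $x^*=x$. For any $a\ge\frac32$, let $w=(a,a,\frac32,\frac32)$ and $z=\bar c$, and let all prices be 1. By (1), the allocation is $x^*$ and the only multiplier is $(\frac23a-1,1,1)$. Link 1 is not competitive, so the penalties vanish and the functions (4) do not depend on $a$. The value $a=3$ gives $m^*$. By Lemma 1 and Theorem 2, every $a\ge\frac32$ therefore gives a NE.

## VI. Dynamic Stability

### A. BE Tatonnement Process

Let $y^n$ and $\lambda^n$ be the allocation and the centroid produced by the profile $m^n$. Starting from an arbitrary $m^0$, the BE process of [1] sets

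$$w^{n+1}=\omega(y^n),\qquad z^{n+1}=\bar c,\qquad (p_i^l)^{n+1}=\lambda_l^n.\tag{5}$$

Each agent uses only her own valuation, her own rates, and the multipliers of her own links.

### B. Analysis and Results

We treat two cases. The first contains the setting of [1], and the second is an extension.

**(C1)** The valuations are separable, $V_i(x_i)=\sum_{r\in\mathcal R_i}v_r(x_r)$, with each $v_r$ twice differentiable. For some $b>0$,

$$(s+b)\,|v_r''(s)|\le v_r'(s)\qquad\text{for all } r \text{ and } s\in[0,\bar c_r].\tag{6}$$

The surrogate is $f(s)=\log(1+s/\gamma)$ with $0<\gamma\le b$.

**(C2)** Each $V_i$ is twice continuously differentiable on $[0,\bar c_i]$. The surrogate is $f(s)=1-e^{-\kappa s}$, with $\kappa>0$ so large that $\nabla^2V_i+\kappa\operatorname{diag}(\nabla V_i)$ is positive semidefinite on $[0,\bar c_i]$ for every $i$.

Assumption 3 of [1] requires separability and the positivity of

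$$b=\min_{r}\ \min_{s\in[0,\bar c_r]}\Big[\min\Big(\frac{v_r'(s)}{|v_r''(s)|},\frac{2|v_r''(s)|}{|v_r'''(s)|}\Big)-s\Big],$$

and the proof in [1] uses the logarithmic surrogate with $\gamma=b$. That setting therefore satisfies (C1). In (C2), a suitable $\kappa$ always exists, because on a compact box the Hessians are bounded and the partial derivatives are bounded away from zero. As in [1], the manager needs a prior bound on the curvature of the valuations in order to choose $f$.

In both cases the valuations, although concave in the rates $x_r$, are *convex* in the variables $f(x_r)$. Hence they lie above their tangent planes in those variables.

*Lemma 2:* Under (C1) or (C2), for all $x,y\in X$,

$$W(x)\ \ge\ G(x,y):=W(y)+\sum_r\omega_r(y)\big(f(x_r)-f(y_r)\big).\tag{7}$$

By (5), $y^{n+1}$ maximizes $G(\cdot,y^n)$ over $X$. Thus (7) is enough for the convergence of the rates and the weights.

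The prices need one more step. The multiplier set need not be a single point, and centroids can jump when the dimension of a set drops, as when thin triangles collapse to a segment. This cannot happen when the normals of the constraints are fixed, as they are in (2) when $z=\bar c$.

*Lemma 3:* Fix finitely many vectors $a_j\in\mathbb R^L$, and let $Q(\beta)=\{\lambda: a_j\cdot\lambda\le\beta_j\text{ for all } j\}$. Suppose that $\beta^n\to\beta$, and that the sets $Q(\beta^n)$ and $Q(\beta)$ are nonempty and lie in a common ball. Then the centroid of $Q(\beta^n)$ converges to the centroid of $Q(\beta)$.

*Theorem 4 (Dynamic Stability):* Under (C1) or (C2), from every initial profile, the BE process converges to the NE $m^*$. The rates and payments converge to those at $m^*$.

Theorem 4 contains Theorem 7 of [1]. Together with Theorems 1 and 2, it establishes (P1)–(P5).

*Remark 1:* We neither use nor prove the contraction property in [1, Lemma 5]. If $W$ is also $\mu$-strongly concave on $X$, a geometric rate follows from (7) by a standard argument (cf. [14]). Choose $B\ge\mu$ such that $\omega_r(y)|f''(s)|\le B$ for all $r$, $y\in X$, and $s\in[0,\bar c_r]$. With $\theta=\mu/B$ and $d=x^*-y^n$,

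$$\begin{aligned}W(y^{n+1})\ge G(y^n+\theta d,\,y^n)&\ge W(y^n)+\theta\big(\nabla W(y^n)\cdot d-\tfrac\mu2|d|^2\big)\\&\ge W(y^n)+\theta\big(W(x^*)-W(y^n)\big).\end{aligned}$$

So each round multiplies the welfare gap by at most $1-\theta$.

## VII. Conclusion

The equilibrium properties of the DSSO mechanism hold because the agents face prices that they cannot influence. Under (C1) or (C2), the mechanism is dynamically stable because the BE process repeatedly maximizes a tangent lower bound on the welfare. Neither argument restricts the topology of the network. Like [1], we assume that the agents follow the process, and we do not address their incentives to do so.

## Appendix

### A. Proof of Lemma 1

Fix the messages of all agents other than $i$. We first show that agent $i$ can obtain any $x_i\in X_i$ with $\pi_i=0$.

Let $H\ge0$ be an upper bound on $w_sf'(0)$ over the routes $s\notin\mathcal R_i$. Let agent $i$ send $z_i=x_i$ and weights so large that $w_rf'(\bar c_r)>LH$ for all $r\in\mathcal R_i$. Let $y$ and $\lambda$ be the resulting allocation and multiplier. Then $y_i\le x_i$.

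Suppose that $y_r<x_r$ for some $r\in\mathcal R_i$. Any link $l\in r$ with $\lambda_l>0$ is full, while $(A_iy_i)_l<(A_ix_i)_l\le c_l$. Such a link therefore carries a route $s\notin\mathcal R_i$ with $y_s>0$, and (1) gives $\lambda_l\le(A^T\lambda)_s\le g_s\le H$. Applying (1) to $r$, we obtain

$$w_rf'(\bar c_r)\le g_r\le\sum_{l\in r}\lambda_l\le LH,$$

a contradiction. Hence $y_i=x_i$.

If $\psi_i=1$, then by the definition of $\psi_i$ she can switch to $z_i=\bar c_i$ and other weights without changing $y_i$. This makes $\psi_i=0$. Finally, she announces the resulting multipliers as her prices, which makes $\pi_i=0$.

Now let $\tilde u_i$ be the function (4) with $P^l_{-i}$ in place of $\lambda_l$. It does not depend on $m_i$. By (3), every message gives her the utility $\tilde u_i(y_i)-\pi_i$, with $y_i\in X_i$ and $\pi_i\ge0$. By the preceding construction, $m_i$ is a best response exactly when $\pi_i=0$ and $y_i$ maximizes $\tilde u_i$ over $X_i$. When all penalties vanish, $P^l_{-i}=\lambda_l$, and so $\tilde u_i=u_i$. ∎

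### B. Proof of Theorem 1

Consider a NE. For $x\in X$, summing (4) gives

$$\sum_iu_i(x_i)=W(x)+\sum_{l\in C}\lambda_l(c-Ax)_l .$$

The last sum is nonnegative, and by (1) it vanishes at $x=y$. By Lemma 1,

$$W(y)=\sum_iu_i(y_i)\ge\sum_iu_i(x_i^*)\ge W(x^*),$$

so $y=x^*$. Since $u_i(y_i)=V_i(y_i)-t_i$, the equality on the left says that $\sum_it_i=0$. Finally, $u_i(y_i)\ge u_i(0)\ge0$. ∎

### C. Proof of Theorem 2

At $m^*$, the feasible set of (OUT) is $X$, and its objective has gradient $\nabla W(x^*)$ at $x^*$. By (F), $y=x^*$, and so $g=\nabla W(x^*)$. All penalties vanish. For $x_i\in X_i\subseteq[0,\bar c_i]$, concavity and (1) give

$$V_i(x_i)-V_i(x_i^*)\le g_i\cdot(x_i-x_i^*)\le\sum_l\lambda_l\big((A_ix_i)_l-(A_ix_i^*)_l\big).$$

Links that agent $i$ does not use contribute zero to this sum. A link that only she uses contributes at most zero, because either $\lambda_l=0$ or $(A_ix_i^*)_l=c_l\ge(A_ix_i)_l$. The sum may therefore be restricted to $C_i$, which gives $u_i(x_i)\le u_i(x_i^*)$. Lemma 1 applies. ∎

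### D. Proof of Theorem 3

Let $(w,z,p)$ be a NE, so that $y=x^*$, and let $\lambda=\lambda(w,z)$. By hypothesis, no link outside $C$ is full, so $\lambda$ vanishes outside $C$. Since $x_i^*$ is an interior maximizer of $u_i$ on $X_i$, we get

$$(A^T\lambda)_r=\partial_rW(x^*)=w_r^*f'(x_r^*)\qquad\text{for all } r.$$

Hence $x^*$ and $\lambda$ still satisfy (1) when $(w_i,z_i)$ is replaced by $(w_i^*,\bar c_i)$, and this replacement leaves the allocation unchanged. Since $\psi_i=0$, it follows that $z_i=\bar c_i$ for every $i$.

Now $0<x_r^*<z_r$, so (1) gives $w_rf'(x_r^*)=(A^T\lambda)_r$, that is, $w=w^*$. The vanishing of the penalties then gives $p=p^*$. ∎

### E. Proof of Lemma 2

Regard $V_i$ as a function of the variables $\xi_r=f(x_r)$, which range over a box. Its partial derivatives in these variables are $\omega_r(x)$. So (7) is the sum over $i$ of the tangent inequalities of these functions, and it suffices to show that they are convex.

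Under (C1), $\omega_r=(x_r+\gamma)v_r'(x_r)$ depends only on $x_r$. It is nondecreasing, because its derivative $v_r'+(x_r+\gamma)v_r''$ is nonnegative by (6).

Under (C2), $f''=-\kappa f'$, so the Hessian in $\xi$ is $E\big(\nabla^2V_i+\kappa\operatorname{diag}(\nabla V_i)\big)E$ with $E=\operatorname{diag}(1/f'(x_r))$. This matrix is positive semidefinite. ∎

### F. Proof of Lemma 3

Translate so that the centroid of $Q=Q(\beta)$, which is a relative interior point, is $0$. Let $D$ be the linear span of $Q$. Every $\beta_j$ is now nonnegative, and $\beta_j=0$ forces $a_j\perp D$. So $Q$ is cut out of $D$ by the constraints with $\beta_j>0$.

For $q\in D^\perp$, consider the slice $Q_n(q)=\{u\in D: q+u\in Q(\beta^n)\}$. The left sides of the constraints with $\beta_j=0$ are constant on $q+D$. Therefore every *nonempty* slice has the form

$$Q_n(q)=\{u\in D:\ a_j\cdot u\le\beta_j^n-a_j\cdot q\ \text{ for all } j \text{ with } \beta_j>0\}.$$

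Any limit of points taken from the sets $Q(\beta^n)$ lies in $Q\subseteq D$. By compactness, $q\to0$ uniformly over the nonempty slices. Hence, for each $\varepsilon\in(0,1)$ and all large $n$, every nonempty slice satisfies

$$(1-\varepsilon)Q\subseteq Q_n(q)\subseteq(1+\varepsilon)Q .$$

The volumes and first moments of these slices, computed in $D$, thus converge uniformly to those of $Q$. So the centroids of the sets $q+Q_n(q)$ tend to $0$ uniformly. (If $D=\{0\}$, these sets are just the points $q$.)

For large $n$, the nonempty slices all have dimension $\dim D$. By Fubini's theorem on the affine hull of $Q(\beta^n)$, the centroid of $Q(\beta^n)$ is a weighted average of their centroids. It therefore tends to $0$. ∎

### G. Proof of Theorem 4

*Rates and weights.* In both cases $\omega$ is continuous on $X$, and so $G$ is continuous. Since $y^{n+1}$ maximizes $G(\cdot,y^n)$ over $X$, Lemma 2 gives

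$$W(y^{n+1})\ge G(y^{n+1},y^n)\ge G(x,y^n)\qquad\text{for all } x\in X.\tag{8}$$

Taking $x=y^n$ shows that $W(y^n)$ is nondecreasing. It therefore converges to $W(y)$, where $y$ is any limit point of $(y^n)$. Passing to the limit in (8) along a subsequence with $y^n\to y$, we obtain

$$G(y,y)=W(y)\ge G(x,y)\qquad\text{for all } x\in X.$$

Thus $y$ maximizes the concave function $G(\cdot,y)$, whose gradient at $y$ is $\nabla W(y)$. By (F), $y=x^*$. As $X$ is compact, $y^n\to x^*$, and so $w^{n+1}=\omega(y^n)\to w^*$.

*Prices and payments.* For $n\ge1$ we have $z^n=\bar c$. So (2) describes $\Lambda(w^n,\bar c)$ by inequalities whose left sides do not depend on $n$. Their right sides converge to those for $\Lambda(w^*,\bar c)$, because $(w^n,y^n)\to(w^*,x^*)$ and $y(w^*,\bar c)=x^*$. The bound $\lambda\cdot c\le g^n\cdot y^n$ keeps these sets in a common ball. Lemma 3 gives $\lambda^n\to\lambda(w^*,\bar c)$, and hence $p^n\to p^*$.

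Thus $m^n\to m^*$, which is a NE by Theorem 2. Finally, $\psi_i=0$ for $n\ge1$, and the other terms of (3) are continuous in $(y^n,p^n,\lambda^n)$. So the payments converge as well. ∎

## References

[1] F. Farhadi, S. J. Golestani, and D. Teneketzis, "A surrogate optimization-based mechanism for resource allocation and routing in networks with strategic agents," *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019, doi: 10.1109/TAC.2018.2823270.

[2] S. Yang and B. Hajek, "VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 6, pp. 1237–1243, 2007.

[3] R. Johari and J. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, vol. 57, no. 4, pp. 823–839, 2009.

[4] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Econ.*, vol. 7, no. 3, pp. 609–661, 2012.

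[5] S. Garjani, M. Shokri, and H. Kebriaei, "A systematic approach to mechanism design with stochastic dynamic stability," arXiv:2608.29130, 2026.

[6] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, pp. 237–252, 1998.

[7] R. J. La and V. Anantharam, "Utility-based rate control in the Internet for elastic traffic," *IEEE/ACM Trans. Netw.*, vol. 10, no. 2, pp. 272–286, 2002.

[8] P. T. Akhil and R. Sundaresan, "Network utility maximization revisited: Three issues and their resolution," arXiv:1609.03194.

[9] D. R. Hunter and K. Lange, "A tutorial on MM algorithms," *Amer. Statist.*, vol. 58, no. 1, pp. 30–37, 2004.

[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, no. 2, pp. 1126–1153, 2013.

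[11] A. Krishnan K. S., H. Le Cadre, and A. Busic, "Learning equilibria in coordination games via minorization-maximization," arXiv:2605.13644, 2026.

[12] J. González-Díaz and E. Sánchez-Rodríguez, "A natural selection from the core of a TU game: The core-center," *Int. J. Game Theory*, vol. 36, pp. 27–46, 2007.

[13] D. Salas and A. Svensson, "Existence of solutions for deterministic bilevel games under a general Bayesian approach," *SIAM J. Optim.*, vol. 33, no. 3, 2023.

[14] J. Mairal, "Optimization with first-order surrogate functions," in *Proc. 30th Int. Conf. Mach. Learn.*, 2013.
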